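\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\E{\mathrm{E}}
\def\B{\mathrm{B}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}

\title{Convexity and fragmentation of optimal crop protection zones in product fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal intervention zone in the crop protection model of Almeida, Jacob de Cordemoy, Moussa and Vauchelet, for a field $K\times\omega\subset\R^{n_1}\times\R^{n_2}$ with $K$ convex. They showed that if $K$ is a ball, so are the slices of the zone parallel to $K$. We examine what remains for other convex sets. Let $n_2\ge2$. If $K$ is a product of balls, the slices are convex for every $\omega$ and every budget exactly when there are at most two factors. Nonconvex slices also occur for a square with one corner cut off. For $n_1\ge4$ there is one smooth nonconvex domain $\omega$ for which the zone can have arbitrarily many components meeting the same slice, with $K$ convex, close to a circular cylinder and symmetric in all coordinates but one. Whether slices can be disconnected for $n_1\in\{2,3\}$ is left open.
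\end{abstract}

\textbf{Keywords:} Optimal control, bang-bang controls, convexity of level sets, torsion function, exit times.

\textbf{AMS Classification:} 35B50; 35J25; 49J30; 52A20; 60J65.

\section{Introduction}

\paragraph{Motivation}
In~\cite{AJMV}, Almeida, Jacob de Cordemoy, Moussa and Vauchelet ask where a limited amount of intervention, such as a reservoir of predators, should be placed in a crop field. They prove that the best control is the characteristic function of a set, and they describe this set for three kinds of fields. In a ball it is a ball. In the product of a ball with an arbitrary domain, its slices parallel to the ball are balls. In a product of two balls it is symmetric, convex in each coordinate direction and star-shaped.

For the first and third results, symmetry is not needed to obtain convexity: by classical concavity principles, the optimal zone of any convex field is convex. It is tempting to improve the second result in the same way, and to expect convex slices in the product of a \emph{convex} set with an arbitrary domain. The corresponding statement is true for the first Dirichlet eigenfunction and for the heat kernel, which factorize. We show that it is false for the optimal zone, and that even connectedness of the slices can fail.

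\paragraph{Description of the optimal control problem}
A \emph{domain} is a nonempty bounded connected open set. Let $\Omega$ be a Lipschitz domain, let $\alpha,T,D>0$, and fix a budget $0<L<|\Omega|$. For a control $u:\Omega\to[0,1]$, the protection $p_u$ solves, at each time $t\in(0,T)$,
\begin{equation}\label{model}
p_u-D\Delta p_u=e^{-\alpha(1-u)t}\ \text{ in }\Omega,\qquad p_u=1\ \text{ on }\partial\Omega .
\end{equation}
The problem of~\cite{AJMV} is
\begin{equation}\label{control}
\max\Big\{\mathcal J(u):=\int_0^T\!\!\int_\Omega p_u\ \Big|\ 0\le u\le1,\ \int_\Omega u\le L\Big\}.
\end{equation}
Its unique solution is the characteristic function of $\E_L:=\{q>\xi\}$, where
\begin{equation}\label{adjoint}
q-D\Delta q=1\ \text{ in }\Omega,\qquad q=0\ \text{ on }\partial\Omega,
\end{equation}
and $\xi$ is determined by $|\E_L|=L$. We call the open set $\E_L$ the \emph{optimal zone}.

\paragraph{Notations}
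Our fields are products $\Omega=K\times\omega$ of a convex domain $K\subset\R^{n_1}$ and a Lipschitz domain $\omega\subset\R^{n_2}$, with variables $x\in K$ and $y\in\omega$. The slices of the optimal zone are
\[
\E_L(y):=\{x\in K\mid (x,y)\in\E_L\}.
\]
Open balls are written $\B(z,r)$, and $\B_r:=\B(0,r)$, the dimension being clear from the context. An interval counts as a ball.

Brownian motions have generator $\Delta$, and $\tau_U$ is the exit time from an open set $U$. With $\Psi_D(t):=D(1-e^{-t/D})$ and $\Psi_\infty(t):=t$, we set
\[
S_U(z,t):=\PP_z(\tau_U>t),\qquad v^D_U(z):=\EE_z\Psi_D(\tau_U),\qquad v_U:=v_U^\infty .
\]
Then $v^D_\Omega=Dq$, and $v_U$ is the torsion function of $U$.

\paragraph{Main results}
The first two items below classify products of balls. The last one is the main example.

\begin{thm}\label{main}
Fix $\alpha,T,D>0$, and consider Problem~\eqref{control} on $\Omega=K\times\omega$.
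\begin{enumerate}[label={\rm(\roman*)}]
\item\label{i1} If $K$ is a product of two balls, then all slices $\E_L(y)$ are convex, for every $\omega$ and every $L$.
\item\label{i2} Let $n_2\ge2$, and let $K$ be any product of three or more balls. There exist a smooth domain $\omega\ni0$ and a budget $L$ such that $\E_L(0)$ is not convex.
\item\label{i3} Let $n_1=2$ and $n_2\ge2$. There exist a pentagon $K$, obtained by cutting a corner off a square, a smooth domain $\omega\ni0$ and a budget $L$ such that $\E_L(0)$ is not convex.
\item\label{i4} Let $n_1\ge4$, $n_2\ge2$ and $\eta>0$. There exists a smooth domain $\omega\ni0$ with the following property. For every $N\ge2$ there are a convex domain $K$ and a budget $L$ such that at least $N$ connected components of $\E_L$ meet $K\times\{0\}$. Moreover, $K$ is symmetric with respect to $\{x_i=0\}$ for every $i\ge2$, and
\[
\Pi\subset K\subset(1+\eta)\Pi\quad\text{for some cylinder }\Pi=(-h,h)\times\B_r .
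\]
\end{enumerate}
\end{thm}

In item~\ref{i4}, replacing $K$ by the nearby cylinder would make all slices convex, by item~\ref{i1}. Adding the one missing symmetry would make them star-shaped, by Proposition~\ref{sym}. The examples also show that nonconvex slices exist precisely when $n_1,n_2\ge2$ (Remark~\ref{dims}). In Section~\ref{add} we obtain examples in convex fields, including a planar one, when $D$ is allowed to change once during the season.

\paragraph{Concavity methods}
In a convex domain, the square root of the torsion function is concave, by Makar-Limanov~\cite{ML} in the plane and by~\cite{Bo,Ke} in every dimension. The convexity of the superlevel sets for~\eqref{adjoint} follows from the concavity maximum principles of Caffarelli and Spruck~\cite{CS} and Kennington~\cite{Ke}. Brascamp and Lieb~\cite{BL} proved that $S_K(\cdot,t)$ is log-concave for convex $K$. On a slice of a product, $q$ has the form
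\[
\int_0^\infty w(t)\,S_K(\cdot,t)\dd t
\]
with a decreasing weight $w$. The results above cover constant and exponential weights. Ishige and Salani~\cite{IS} proved power concavity for $w(t)=(t_0-t)_+^\gamma$ with $0\le\gamma\le1/2$. Theorem~\ref{main} shows that no such result holds for all decreasing weights, nor even for those produced by a second factor $\omega$.

The closest counterexamples are of two kinds. Hamel, Nadirashvili and Sire~\cite{HNS} found nonconvex level sets in convex domains for suitably chosen nonlinear equations, and Zhang~\cite{Z1} did so for stable solutions; see the survey~\cite{Z2}. Gladiali and Grossi~\cite{GG} and Edwards, Lundberg and Ramachandran~\cite{ELR} constructed nonconvex planar domains whose torsion functions have many maxima. In our examples the equation is linear with constant coefficients, and all sections of the domain in the variable considered are the same convex set. We have not found examples of this kind in the literature. Two devices that we use are not new: the second-order expansion near a ball (see~\cite{PS}), and the approximation of a solution in a long convex domain by solutions on its cross-sections (see~\cite{Be,HNS,Z1,Z2}).

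\paragraph{Summary of the methodology}
We take for $\omega$ a large ball containing a small enclosure with two narrow gates. A Brownian particle started in the enclosure is almost always killed at once, but if it escapes, it survives for a long time. Up to an increasing affine transformation, $q(x,0)$ then behaves like
\[
v_K(x)-c\,e^{-k\operatorname{dist}(x,\partial K)},\qquad k\gg1,
\]
where the width of the gates determines $c$. Along a direction parallel to the nearest flat face, the second term can cancel the slope of $v_K$ while hardly changing its second derivative. So we look for places where $v_K$ is strictly convex in such a direction. They exist near a corner of a cube and near a clipped corner of a square. To disconnect the zone we need two opposite faces. The required convexity then comes from the divergence of a series of spherical harmonics, which holds for $n_1\ge4$.

\paragraph{Paper structure}
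Section~\ref{prelim} constructs $\omega$, and Section~\ref{proof} proves Theorem~\ref{main}. Section~\ref{add} treats a time-dependent diffusion coefficient and discusses the dimensions. Appendix~\ref{app} lists the standard facts on exit times that are used.

\section{Preliminary results}\label{prelim}

We first recall from~\cite{AJMV} why the problem reduces to the superlevel sets of $v^D_\Omega$.

\begin{prop}\label{zone}
If $0<\xi<\max q$, then $\chi_{\{q>\xi\}}$ is the unique solution of Problem~\eqref{control} for $L=|\{q>\xi\}|$. Every $L\in(0,|\Omega|)$ arises in this way.
\end{prop}

\begin{proof}
Testing the equation of $1-p_u$ with $q$, and using the concavity of $s\mapsto1-e^{-\alpha st}$, gives
\[
T|\Omega|-\mathcal J(u)=\int_\Omega q\int_0^T\big(1-e^{-\alpha(1-u)t}\big)\dd t\ \ge\ \Big(\int_0^T(1-e^{-\alpha t})\dd t\Big)\int_\Omega q(1-u),
\]
with equality for characteristic functions. Since $-D\Delta q=1-q>0$, the level sets of $q$ have measure zero. This gives the second assertion. For the first, an admissible $u$ different from $\chi:=\chi_{\{q>\xi\}}$ satisfies $\int q(\chi-u)\ge\int(q-\xi)(\chi-u)>0$.
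\end{proof}

By independence of the two components of the Brownian motion,
\begin{equation}\label{product}
v^D_{K\times\omega}(x,y)=\EE_{(x,y)}\Psi_D(\tau_K\wedge\tau_\omega)=\int_0^\infty e^{-t/D}S_K(x,t)S_\omega(y,t)\dd t .
\end{equation}

\begin{prop}\label{sym}
Split the variable as $x=(x',x'')$, where $x'$ may be absent. Assume that the convex domain $K$ is invariant under $x''\mapsto-x''$. Then $s\mapsto v^D_{K\times\omega}(x',sx'',y)$ is even, and nonincreasing for $s\ge0$. In particular, if $K=-K$, every nonempty slice is star-shaped at $0$.
\end{prop}

\begin{proof}
The function $s\mapsto S_K((x',sx''),t)$ is even and, by Theorem~\ref{conc}, log-concave. It is therefore nonincreasing for $s\ge0$. Integrate using~\eqref{product}.
\end{proof}

We now build the enclosure. For the rest of this section, $n_2\ge2$. Given a small $\delta>0$ and $\theta\in(0,1)$, put $R:=|\log\delta|$, $\rho:=1/R$, and
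\[
W:=\{y\in\R^{n_2}\mid |y|=\delta,\ |y_1|\le\theta\delta\},\qquad \omega_{\delta,\theta}:=\B_R\setminus W .
\]
This is a centrally symmetric domain, which will be smoothed later. For a Brownian motion $Y$ started at $0$, let $\sigma\le\sigma'\le\zeta$ be the exit times from $\B_\delta$, from $\B_\rho\setminus W$ and from $\omega_{\delta,\theta}$. The escape event and its probability are
\[
G:=\{|Y_{\sigma'}|=\rho\},\qquad \eps:=\PP(G).
\]
Finally, let $P(y):=(\delta^2-|y|^2)/(2n_2)$ be the torsion function of $\B_\delta$.

\begin{prop}\label{encl}
The following hold for small $\delta$.
\begin{enumerate}[label={\rm(\alph*)}]
\item As $\theta$ ranges over $(0,1)$, the probability $\eps$ takes every value in $(0,1)$.
\item On $\overline{\B}_{3\delta/4}$ one has $0\le v_{\omega_{\delta,\theta}}-P\le c\,\eps R^2$, where $c$ depends only on $n_2$.
\item Let $\tau\ge0$ be independent of $Y$, with $\PP(\tau>t)\le c_0t^{-3/2}$ for all $t>0$. Then
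\[
\EE[\tau\wedge\zeta]=\EE[\tau\wedge\sigma]+\eps\,\big(\EE\tau+o(1)\big)\qquad\text{as }\delta\to0,
\]
uniformly in $\theta$ and in $\tau$, for fixed $c_0$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $\Theta\in[0,1]$ be the minimum of $|y_1|/\delta$ over the points $y\in\partial\B_\delta$ that $Y$ visits before leaving $\B_\rho$. Then $G=\{\Theta>\theta\}$. For each $\theta\in[0,1]$, the set $\{|y|=\delta,\ |y_1|=\theta\delta\}$ is a compact submanifold of codimension at least two, hence polar. So the law of $\Theta$ has no atoms, which proves (a).

(b) Optional stopping of $|Y_t|^2-2n_2t$ gives
\begin{equation}\label{stop}
\EE[\sigma'-\sigma]=\frac{\eps(\rho^2-\delta^2)}{2n_2},\qquad \EE[\zeta-\sigma]\le\frac{\eps R^2}{2n_2}.
\end{equation}
The function $v_{\omega_{\delta,\theta}}-P$ is nonnegative and harmonic in $\B_\delta$, with value $\EE[\zeta-\sigma]$ at $0$. Harnack's inequality gives (b).

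(c) Outside $G$ we have $\zeta=\sigma'$, so
\[
\tau\wedge\zeta-\tau\wedge\sigma=\chi_G\,(\tau\wedge\zeta)-\chi_G\,(\tau\wedge\sigma)+\chi_{G^c}\,(\tau\wedge\sigma'-\tau\wedge\sigma).
\]
By rotation invariance, $\sigma$ is independent of $Y_\sigma$. By the strong Markov property it is then independent of $G$. Thus the second term has expectation $O(\eps\delta^2)$. The third has expectation $O(\eps\rho^2)$, by~\eqref{stop}. The first has expectation
\[
\eps\int_0^\infty\PP(\tau>t)\,\PP(\zeta>t\mid G)\dd t .
\]
The function $\log(R/|y|)$ is superharmonic. Hence a path started on $\partial\B_\rho$ reaches $\overline\B_\delta$ before $\partial\B_R$ with probability at most $\log(R/\rho)/\log(R/\delta)$. Restarting at time $\sigma'$, we get
\[
\PP(\zeta\le t\mid G)\le\frac{\log(R/\rho)}{\log(R/\delta)}+\PP_0(\tau_{\B_{R-\rho}}\le t).
\]
The right side does not depend on $\theta$, and it tends to $0$ with $\delta$ for each $t$. Dominated convergence, with majorant $\min(1,c_0t^{-3/2})$, concludes the proof.
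\end{proof}

The next definition isolates what is needed from the convex factor.

\begin{defn}\label{triple}
An \emph{admissible triple} consists of three families $C^j_k$, $j\in\{-1,0,1\}$, of open convex subsets of some $\R^m$ containing $0$, defined for large $k$, with the following properties. First, $S_{C_k^j}(0,t)\le c_0t^{-3/2}$ with $c_0$ independent of $k$. Second, as $k\to\infty$,
\[
\operatorname{dist}(0,\partial C^j_k)\to d,\qquad e^{kd}\,\EE_0\exp\big(-k^2\tau_{C^j_k}\big)\to b_j,\qquad v_{C^j_k}(0)\to\mu_j,
\]
where the limits are finite and $d>0$ does not depend on $j$. Third, for some $A>0$,
\begin{equation}\label{gap}
\mu_0-Ab_0<\min_{j=\pm1}\,(\mu_j-Ab_j).
\end{equation}
\end{defn}

\begin{rem}\label{tilt}
Suppose that $2\mu_0<\mu_{-1}+\mu_1$. Then there is $\beta\in\R$ such that~\eqref{gap} holds for some $A$ whenever $b_j=ce^{j\beta}$ with $c>0$. Indeed, take $\beta=(\mu_1-\mu_{-1})/(2A')$ and $A=A'/c$. Then $\mu_0-Ab_0=\mu_0-A'$, while
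\[
\mu_{\pm1}-Ab_{\pm1}=\tfrac12(\mu_{-1}+\mu_1)-A'+O(1/A').
\]
It suffices to choose $A'$ large.
\end{rem}

\begin{prop}\label{key}
Consider an admissible triple, and fix $n_1\ge1$ and $n_2\ge2$. For every large $k$ there exist $\delta>0$, $D_0\in[1,\infty)$ and a smooth domain $\omega=-\omega\subset\R^{n_2}$ containing $\overline\B_{3\delta/4}$, such that the following hold for all $D\in[D_0,\infty]$.
\begin{enumerate}[label={\rm(\alph*)}]
\item $v^D_{C^0_k\times\omega}(0,0)<v^D_{C^j_k\times\omega}(0,0)$ for $j=\pm1$.
\item Put $\xi_0:=7\delta^2/(16n_2)$. Then $v^D_\omega<\xi_0$ on $\partial\B_{\delta/2}$. Moreover, if $U\subset\R^{n_1}$ is open and $\B(x,d/2)\subset U$, then
\[
v^D_{U\times\omega}(x,0)=\max_{|y|\le\delta/2}v^D_{U\times\omega}(x,y)>\xi_0 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $\lambda_1,a,\gamma$ be as in~\eqref{ballexp}, in dimension $n_2$, and put $\delta:=\sqrt{\lambda_1}/k$. By Proposition~\ref{encl}(a) we can choose $\theta$ so that
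\[
\eps=\frac{a}{Ak^2}\,e^{-kd}.
\]
Write $\omega_k:=\omega_{\delta,\theta}$.

(a) Let $\tau$ be the exit time from $C^j_k$, starting at $0$. By~\eqref{ballexp} and scaling,
\[
\EE[\tau\wedge\sigma]=\EE\sigma-\EE\int_\tau^\infty\PP(\sigma>t)\dd t
=P(0)-\frac a{k^2}\,\EE e^{-k^2\tau}+O\big(k^{-2}\,\EE e^{-\gamma^2k^2\tau}\big).
\]
The set $C^j_k$ contains a centered ball of radius $d+o(1)$, and $\gamma>1$. So the error is $o(\eps)$, by~\eqref{laplace}. Proposition~\ref{encl}(c) now gives
\begin{equation}\label{expansion}
v_{C^j_k\times\omega_k}(0,0)=P(0)+\eps\,\big(\mu_j-Ab_j+o(1)\big).
\end{equation}
By~\eqref{gap}, the inequalities in (a) hold for $\omega_k$ and $D=\infty$ when $k$ is large.

Exhaust $\omega_k$ by an increasing sequence of smooth centrally symmetric domains. By monotone convergence and Dini's theorem, we can choose one of them, $\omega\supset\overline\B_{3\delta/4}$, and a finite $D_0\ge1$, so that
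\[
v^{D_0}_{C^{\pm1}_k\times\omega}(0,0)>v_{C^0_k\times\omega_k}(0,0),\qquad v^{D_0}_\omega\ge v_{\omega_k}-\delta^3\ \text{ on }\overline\B_{3\delta/4}.
\]
Monotonicity in $D$ and in the domain gives (a).

(b) Since $\eps$ is exponentially small in $1/\delta$, Proposition~\ref{encl}(b) gives $|v_\omega^D-P|\le\delta^3$ on $\overline\B_{3\delta/4}$ for large $k$. Now start the Brownian motion at $(\tilde x,y)\in\B(x,\delta)\times\B_{3\delta/4}$. As $\Psi_D$ is increasing and $1$-Lipschitz,
\[
0\le v^D_\omega(y)-v^D_{U\times\omega}(\tilde x,y)\le\EE(\zeta-\tau_U)_+\le\EE[\zeta-\sigma]+\EE(\sigma-\tau_U)_+ .
\]
The first term on the right is at most $c\,\eps R^2$. For the second, $\PP_y(\sigma>t)\le\PP_0(\sigma>t)\le ce^{-k^2t}$, and $\B(\tilde x,d/4)\subset U$. So it is at most $ck^{-2}/\Phi(kd/4)$, with $\Phi$ as in~\eqref{laplace}. Both bounds are exponentially small.

Hence $w:=v^D_{U\times\omega}-P$ satisfies
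\[
|w|\le2\delta^3,\qquad -\Delta w+w/D=-P/D\qquad\text{in }\B(x,\delta)\times\B_{3\delta/4}.
\]
Interior Schauder estimates at scale $\delta$ give $|\nabla^2w|\le c\delta$ on $\{x\}\times\overline\B_{\delta/2}$, with $c$ depending only on $n_1,n_2$. For large $k$, the even function $v^D_{U\times\omega}(x,\cdot)$ is therefore concave on $\overline\B_{\delta/2}$, and its maximum there is at $0$. The comparisons with $\xi_0$ follow from $P(0)=8\delta^2/(16n_2)$ and $P=6\delta^2/(16n_2)$ on $\partial\B_{\delta/2}$.
\end{proof}

A single flat face gives a first source of admissible triples.

\begin{prop}\label{face}
Let $C\subset\R^{n_1}$ be a convex domain, or $C=(0,\infty)^3\times\R^{n_1-3}$. Let $z_{-1},z_0,z_1\in C$ have the same first coordinate $d>0$, with $z_0$ the midpoint of the other two. Assume that
\[
2v_C(z_0)<v_C(z_{-1})+v_C(z_1),
\]
and that, for some $r>d$, the set $C$ coincides with $\{x_1>0\}$ in each ball $\B(z_j,r)$. Then there exist a smooth domain $\omega\ni0$ in $\R^{n_2}$, a finite $D_0$, and points $\tilde z_{\pm1}\in C$ with midpoint $z_0$, such that
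\[
v^D_{C\times\omega}(z_0,0)<v^D_{C\times\omega}(\tilde z_{\pm1},0)\qquad\text{for all }D\in[D_0,\infty].
\]
\end{prop}

\begin{proof}
Put $\mu_j:=v_C(z_j)$, take $\beta$ from Remark~\ref{tilt}, and set $\tilde z_j:=z_j-(j\beta/k)e_1$ and $C^j_k:=C-\tilde z_j$. Comparison with the half-space, through~\eqref{laplace} and~\eqref{local}, gives $b_j=e^{j\beta}$. The tail bound is clear if $C$ is bounded. In the other case,
\begin{equation}\label{octant}
S_C(x,t)=\prod_{i=1}^3\operatorname{erf}\Big(\frac{x_i}{2\sqrt t}\Big)\le\frac{x_1x_2x_3}{(\pi t)^{3/2}} .
\end{equation}
The triple is thus admissible, and Proposition~\ref{key}(a) applies.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proof}

By Proposition~\ref{zone}, it suffices to prove each assertion for the superlevel sets of $v^D_{K\times\omega}$.

\begin{proof}[Proof of item~\ref{i1}]
Let $K=\B_{r_1}\times\B_{r_2}\subset\R^{m_1}\times\R^{m_2}$. Write $x=(x',x'')$, $r=|x'|$, $s=|x''|$, and fix $y\in\omega$. By~\eqref{product}, $v^D_{K\times\omega}(x,y)=V(r,s)$, where
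\[
V(r,s)=\int_0^\infty e^{-t/D}S_\omega(y,t)\,S_1(r,t)\,S_2(s,t)\dd t
\]
and $S_1,S_2$ are the survival probabilities in the two balls. They are nonincreasing in the radius, so $V_{rs}\ge0$.

For fixed $s$, the product $e^{-t/D}S_\omega(y,t)S_2(s,t)$ equals $\PP(Z>t)$ for a positive finite random variable $Z$. The heat equation for $S_1$ gives
\[
f(r):=-V_{rr}-\frac{m_1-1}{r}V_r=-\int_0^\infty\PP(Z>t)\,\partial_tS_1(r,t)\dd t=\EE\big[1-S_1(r,Z)\big].
\]
So $f$ is positive and nondecreasing. For $r>0$ it follows that
\[
0<-V_r=r^{1-m_1}\int_0^rf(t)\,t^{m_1-1}\dd t\le\frac{rf(r)}{m_1},\qquad V_{rr}\le-\frac{f(r)}{m_1}<0 .
\]
In the same way, $V_s<0$ and $V_{ss}<0$ for $s>0$.

A nonempty set $\{V>\xi\}$ with $\xi>0$ thus has the form $\{r<r_\xi,\ s<g(r)\}$. Here $g$ is continuous on $[0,r_\xi)$, and on $(0,r_\xi)$ it satisfies
\[
g'=-V_r/V_s<0,\qquad V_s\,g''=-\big(V_{rr}+2V_{rs}\,g'+V_{ss}\,g'^2\big)>0 .
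\]
Hence $g$ is decreasing and concave. So $x'\mapsto g(|x'|)$ is concave, and the slice $\{|x'|<r_\xi,\ |x''|<g(|x'|)\}$ is convex.
\end{proof}

With three factors, $K$ has corners modelled on an octant.

\begin{proof}[Proof of item~\ref{i2}]
Let $C=(0,\infty)^3\times\R^{n_1-3}$; we omit the last $n_1-3$ variables. By~\eqref{octant}, $v_C$ is finite and homogeneous of degree $2$. The function $v_C+x_1^2/2$ is harmonic and vanishes on the face $\{x_1=0\}$, so it extends harmonically by odd reflection. Near $(0,1,1)$ this gives
\[
v_C=x_1g-\frac{x_1^2}{2}-\frac{x_1^3}{6}\Delta g+O(x_1^5),\qquad g(x_2,x_3)=\int_0^\infty\frac{S_{(0,\infty)^2}((x_2,x_3),t)}{\sqrt{\pi t}}\dd t .
\]
By the heat equation, $\Delta g=\int_0^\infty(\pi t)^{-1/2}\partial_tS_{(0,\infty)^2}\dd t<0$. Put $c:=-\Delta g(1,1)/6>0$. For $s\in\{1,2,3\}$ and $d\to0$, homogeneity yields
\[
v_C(d,s,s)=g(1,1)\,d\,s-\frac{d^2}2+\frac{c\,d^3}{s}+O(d^5).
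\]
At the points $z_j=(d,2+j,2+j)$ we obtain
\[
v_C(z_{-1})+v_C(z_1)-2v_C(z_0)=\tfrac13c\,d^3+O(d^5)>0
\]
for small $d$. Proposition~\ref{face} applies with $r=1$ and provides $\omega$ and $\tilde z_{\pm1}$.

Choose $x_*\in\partial K$ whose components lie on the boundary spheres of three factors and at the centers of the others. After a rotation, $\lambda(K-x_*)$ increases to $C$ as $\lambda\to\infty$. Therefore $v^{\lambda^2D}_{\lambda(K-x_*)\times\omega}$ increases to $v_{C\times\omega}$. For large $\lambda$, it is strictly smaller at $(z_0,0)$ than at $(\tilde z_{\pm1},0)$. By the scaling~\eqref{scaling}, a superlevel set of $v^D_{K\times\lambda^{-1}\omega}$ has a nonconvex slice at $y=0$.
\end{proof}

In the plane, item~\ref{i1} rules out the square. An asymmetric cut at one corner is enough to change the outcome.

\begin{proof}[Proof of item~\ref{i3}]
Let
\[
C_\infty:=\{x_1>0,\ x_2>0,\ x_1+2x_2>2\},\qquad C_\ell:=C_\infty\cap(0,\ell)^2,\qquad p:=(3,3).
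\]
Put $z=x-(2,2)$. On the quarter disc $\{z_1,z_2>0,\ |z|<\ell-2\}\subset C_\ell$, the function $\frac14z_1z_2\log\big((\ell-2)^2/|z|^2\big)$ has Laplacian $-2z_1z_2/|z|^2\ge-1$ and zero boundary values. It lies below $v_{C_\ell}$, so $v_{C_\ell}(p)\to\infty$ as $\ell\to\infty$.

Set $h_\ell:=v_{C_\ell}/v_{C_\ell}(p)$. By Theorem~\ref{conc}, $\sqrt{h_\ell}$ is concave. Since it is nonnegative on $\overline\B(p,1)$, we have $\sqrt{h_\ell(x)}\le1+|x-p|$. Along a subsequence, $h_\ell$ thus converges in $C^2_{\rm loc}(C_\infty)$ to a positive harmonic function $h$. Barriers in half-discs bounded by supporting lines show that $h$ vanishes continuously on $\partial C_\infty$.

We claim that $\partial_{11}h(s,s)\ne0$ for some $s>10$. Suppose not. Write $\bar x=(x_2,x_1)$, and let $C'$ be the convex set of points $x$ with $x,\bar x\in C_\infty$. By Schwarz reflection and analyticity, $\partial_{11}h(\bar x)=-\partial_{11}h(x)$ in $C'$. Since $h$ is harmonic, $f(x):=h(x)-h(\bar x)$ then satisfies $\partial_{11}f=\partial_{22}f=0$. So $f$ is a linear combination of $1,x_1,x_2,x_1x_2$. Being antisymmetric, it is a multiple of $x_1-x_2$. It vanishes on $\{x_2=0,\ x_1>2\}$, hence $f=0$. But $x=(1,\frac12)\in\overline{C'}$ belongs to $\partial C_\infty$, while $\bar x\in C_\infty$. Thus $f(x)<0$, a contradiction.

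At such a point $(s,s)$, one of $\partial_{11}h$ and $\partial_{22}h$ is positive. Exchanging the coordinates if necessary, we may assume that it is $\partial_{22}h$. Take $z_0=(d,s)$ with $d<s$ close to $s$, and then $\ell$ large in the subsequence. We have $\partial_{22}v_{C_\ell}(z_0)>0$, and $z_0$ is strictly closer to $\{x_1=0\}$ than to the lines carrying the four other sides. Proposition~\ref{face} applies to $C_\ell$, with $z_{\pm1}=z_0\pm te_2$ and $t$ small. It gives a nonconvex slice for the coefficient $D_0$. Dilating the field by $\sqrt{D/D_0}$ concludes the proof.
\end{proof}

For the last item, we first find two symmetric convex bodies whose Minkowski average gives a lower central value than either of them. We then use their combinations as cross-sections of a long convex domain.

\begin{proof}[Proof of item~\ref{i4}]
Let $m:=n_1-1\ge3$. Fix $\eta'\in(0,\frac14)$ with $(1+\eta')^2\le(1+\eta)(1-\eta')$.

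\medskip\noindent\emph{Step 1: a deformation of the ball inside a slab.}
Let $Z_l$ be the zonal spherical harmonic of degree $l$ on $\mathbb S^{m-1}$ with pole $e_1$, normalized by $Z_l(e_1)=1$. Then $|Z_l|\le1$, and the mean of $Z_l^2$ is $1/N_l$, where $N_l$ is the dimension of the space of spherical harmonics of degree $l$. Put $c_l:=l^2+ml-1$. Since $m\ge3$, we have $N_l\ge2l+1$. So there is a finite set $I$ of positive even integers such that
\begin{equation}\label{series}
\Sigma:=\sum_{l\in I}\frac{N_l}{c_l}>1 .
\end{equation}
For $m=3$ one can take $I=\{2,4,6\}$. Define
\[
\varphi:=1-\frac1\Sigma\sum_{l\in I}\frac{N_l}{c_l}Z_l .
\]
Then $0\le\varphi\le2$, $\varphi(\pm e_1)=0$, and $\varphi(\nu)$ depends only on $\nu_1^2$. For small $s\ge0$, let $H_s\subset\R^m$ be the convex domain with support function $1+s\varphi$. It satisfies
\begin{equation}\label{slab}
\B_1\subset H_s\subset\B_{1+2s}\cap\{|z_1|<1\}.
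\end{equation}

Its boundary consists of the points $z=(1+s\varphi)\nu+s\nabla_{\!\mathbb S}\varphi$, with $\nu\in\mathbb S^{m-1}$. Denote by a tilde the harmonic polynomial that extends a polynomial on the sphere. At these points,
\begin{align*}
|z|^2&=1+2s\varphi+s^2\big(\varphi^2+|\nabla_{\!\mathbb S}\varphi|^2\big),\\
\tilde\varphi(z)&=\varphi+s\big(\varphi\,\partial_r\tilde\varphi+|\nabla_{\!\mathbb S}\varphi|^2\big)+O(s^2),
\end{align*}
where the right sides are evaluated at $\nu$. Set $\psi:=\varphi^2-|\nabla_{\!\mathbb S}\varphi|^2-2\varphi\,\partial_r\tilde\varphi$. The polynomial $1+2s\tilde\varphi+s^2\tilde\psi-|z|^2$ has Laplacian $-2m$ and is $O(s^3)$ on $\partial H_s$. By the maximum principle it equals $2m\,v_{H_s}+O(s^3)$ in $H_s$. Since $1-l(l+m-2)-2l=-c_l$, the mean of $\psi$ is
\[
1-\sum_{l\in I}\Big(\frac{N_l}{\Sigma c_l}\Big)^2\frac{c_l}{N_l}=1-\frac1\Sigma>0 .
\]
Consequently,
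\[
2m\,v_{H_s}(0)=1+2s+\Big(1-\frac1\Sigma\Big)s^2+O(s^3).
\]

Fix $0<s<\eta'/8$ so small that the sets $H^j:=H_{(1+j)s}$ satisfy $2v_{H^0}(0)<v_{H^{-1}}(0)+v_{H^1}(0)$. By~\eqref{slab} and monotone convergence, we can choose $d\in(1-\eta'/2,1)$ so that the numbers
\[
\mu_j:=v_{H^j\cap\{|z_1|<d\}}(0)
\]
still satisfy $2\mu_0<\mu_{-1}+\mu_1$. Take $\beta$ from Remark~\ref{tilt} and define
\[
C^j_k:=H^j\cap\{|z_1|<d-j\beta/k\}.
\]
Inside $\B_1$, this set coincides with a slab. As $d<1$, formulas~\eqref{laplace} and~\eqref{local} give $b_j=2e^{j\beta}$. So the triple is admissible. The defining inequalities are affine in $j$, whence
\begin{equation}\label{mink}
\tfrac12\big(C^{-1}_k+C^1_k\big)\subset C^0_k .
\end{equation}

Fix a large $k$, with $|\beta|/k<\eta'/4$, and take $\omega,\delta,D_0,\xi_0$ from Proposition~\ref{key}. None of them depends on $N$. After a dilation of the final field by $\sqrt{D/D_0}$, it is enough to treat $D=D_0$.

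\medskip\noindent\emph{Step 2: a strictly concave level curve.}
For a convex domain $C\ni0$ of $\R^m$, put $M(C):=v^D_{C\times\omega}(0,0)$. This is monotone in $C$, and
\begin{equation}\label{dil}
M(\lambda C)=\EE\,\Psi_D\big((\lambda^2\tau_C)\wedge\tau_\omega\big)
\end{equation}
is continuous in $\lambda$, with positive derivative. In particular $M$ is continuous for the Hausdorff distance.

Approximate $C_k^{-1}$ and $C_k^1$ by smooth convex domains $K_0$ and $K_1$ with positive curvature, symmetric in all coordinates (see~\cite[Section~3.4]{Sch}). By~\eqref{mink} and Proposition~\ref{key}(a), we can arrange that
\begin{equation}\label{valley}
M\big(\tfrac12(K_0+K_1)\big)<\min\big(M(K_0),M(K_1)\big),\qquad \B_{1-\eta'}\subset K_0,K_1\subset\B_{1+\eta'}.
\end{equation}
For $0\le s\le1$ and $r\ge0$, let
\[
K(s,r):=(1-s+r)K_0+(s+r)K_1,\qquad F(s,r):=M(K(s,r)).
\]

The function $F$ is continuous, and it is smooth for $0<s<1$, $r>0$. Indeed, $K(s,r)$ is the image of $\B_1$ under a diffeomorphism that depends smoothly on $(s,r)$ and is the identity near $0$. The Dirichlet problem pulled back to $\B_1\times\omega$ has coefficients depending smoothly on $(s,r)$. Its solution therefore depends smoothly on $(s,r)$ in $H^1_0$, and so does its value at the origin, by interior estimates.

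Furthermore, $\partial_rF>0$. To see this, note that both partial derivatives of $(a_0,a_1)\mapsto M(a_0K_0+a_1K_1)$ are nonnegative. By~\eqref{dil}, they do not vanish together.

By~\eqref{valley}, for a small $\kappa\in(0,\eta')$ the function $s\mapsto F(s,\kappa s(1-s))$ attains its minimum $\xi_*$ over $[0,1]$ at an interior point $s_*$. Near the corresponding point, the level set $\{F=\xi_*\}$ is a smooth graph $r=g(s)$. Minimality and $\partial_rF>0$ give $g(s)\le\kappa s(1-s)$, with equality at $s_*$. Hence $g''(s_*)\le-2\kappa$. On a compact interval $J\subset(0,1)$ centered at $s_*$, the function $g$ is thus strictly concave, with $0<g\le\kappa/4$.

\medskip\noindent\emph{Step 3: the field.}
Given $N$, choose points $s_1<t_1<s_2<\dots<t_{N-1}<s_N$ in the interior of $J$. Let $\hat g$ be the piecewise affine interpolation of $g$ at the points $s_i$ and at the endpoints of $J$. It is positive and concave, and
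\begin{equation}\label{peaks}
F(s_i,\hat g(s_i))=\xi_*,\qquad F(t_i,\hat g(t_i))<\xi_* .
\end{equation}
For $\ell>0$, define
\[
K^\ell:=\big\{(\ell(s-s_*),z)\ \big|\ s\in\operatorname{int}J,\ z\in K(s,\hat g(s))\big\}\subset\R^{n_1}.
\]
The coefficients $1-s+\hat g(s)$ and $s+\hat g(s)$ are concave, and $K_0,K_1$ are convex and contain $0$. Hence $K^\ell$ is convex. It is symmetric in every coordinate of $z$. Its cross-sections lie between $\B_{1-\eta'}$ and $\B_{(1+\eta')^2}$, which gives the inclusions $\Pi\subset K^\ell\subset(1+\eta)\Pi$.

Write $x^\ell(s):=(\ell(s-s_*),0)$ and $V_\ell:=v^D_{K^\ell\times\omega}$. For $s\in\operatorname{int}J$ we have
\begin{equation}\label{long}
V_\ell(x^\ell(s),0)\longrightarrow F(s,\hat g(s))\qquad\text{as }\ell\to\infty .
\end{equation}
To check this, let $C=K(s,\hat g(s))$, and fix $t,\Lambda>0$ and $\lambda>1$. For large $\ell$, the cross-sections within distance $\Lambda$ of $x^\ell(s)$ lie between $\lambda^{-1}C$ and $\lambda C$. So
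\[
S_{\lambda^{-1}C}(0,t)-\pi_\Lambda\le S_{K^\ell}(x^\ell(s),t)\le S_{\lambda C}(0,t)+\pi_\Lambda,\qquad \pi_\Lambda:=\PP_0(\tau_{(-\Lambda,\Lambda)}\le t).
\]
Letting $\Lambda\to\infty$ and $\lambda\to1$ shows that $S_{K^\ell}(x^\ell(s),t)\to S_C(0,t)$. Dominated convergence in~\eqref{product} proves~\eqref{long}.

Proposition~\ref{key}(b), applied to $U=\R\times K(s_*,g(s_*))$, gives $\xi_*>\xi_0$. Choose $\xi\in(\xi_0,\xi_*)$ larger than all the values $F(t_i,\hat g(t_i))$. By~\eqref{peaks} and~\eqref{long}, for large $\ell$ and all $i$,
\[
V_\ell(x^\ell(s_i),0)>\xi,\qquad V_\ell(x^\ell(t_i),0)<\xi,\qquad \B(x^\ell(t_i),d/2)\subset K^\ell .
\]
We now separate the points $(x^\ell(s_i),0)$ in $\{V_\ell>\xi\}$. On $K^\ell\times\partial\B_{\delta/2}$ we have $V_\ell\le v^D_\omega<\xi_0<\xi$. If $x_1=\ell(t_i-s_*)$ and $|y|\le\delta/2$, then Propositions~\ref{sym} and~\ref{key}(b) give
\[
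V_\ell(x,y)\le V_\ell(x^\ell(t_i),y)\le V_\ell(x^\ell(t_i),0)<\xi .
\]
A path in $\{V_\ell>\xi\}$ starting at $(x^\ell(s_i),0)$ therefore stays in $\{|y|<\delta/2\}$, and it crosses none of the hyperplanes $\{x_1=\ell(t_j-s_*)\}$. These $N$ points lie in distinct components, and $K=K^\ell$ has all the required properties.
\end{proof}

\section{Additional results and remarks}\label{add}

The role of $\omega$ was to create two diffusion lengths. They can also come from the seasons. Fix $t_0\in(0,T)$, and replace $D$ in~\eqref{model} by $D_1$ for $t<t_0$ and by $D_2$ for $t>t_0$. The examples then occur in convex fields.

\begin{prop}\label{season}
Fix $\alpha,T$ and $t_0$ in this two-season model.
\begin{enumerate}[label={\rm(\alph*)}]
\item There exist $D_1,D_2>0$, a convex planar pentagon and a budget for which the optimal zone is not convex.
\item For each $n\ge4$ there exist $D_1,D_2>0$ such that, for every $N$, some convex field in $\R^n$ has an optimal zone with at least $N$ components for some budget.
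\end{enumerate}
\end{prop}

\begin{proof}
Let $a_1$ and $a_2$ be the integrals of $1-e^{-\alpha t}$ over $(0,t_0)$ and $(t_0,T)$. The proof of Proposition~\ref{zone} shows that the optimal zones are the superlevel sets of the strictly superharmonic function
\[
Q_\Omega:=\frac{a_1}{D_1}v_\Omega^{D_1}+\frac{a_2}{D_2}v_\Omega^{D_2}.
\]
Given an admissible triple, take $D_1=k^{-2}$ and $D_2=Aa_2e^{kd}/a_1$. The tail bound gives $v^{D_2}_{C^j_k}(0)\to\mu_j$, so
\[
Q_{C^j_k}(0)=a_1+\frac{a_2}{D_2}\big(\mu_j-Ab_j+o(1)\big).
\]
This replaces~\eqref{expansion}. The triple used for item~\ref{i3} gives (a).

For (b), use the triple of Step~1 in the proof of item~\ref{i4}, with $m=n-1$, and fix a large $k$. The functional $M(C):=Q_C(0)$ is monotone, has positive derivative under dilations, and depends smoothly on smooth domains. So Step~2 and the limit~\eqref{long} are unchanged. As in Proposition~\ref{sym}, the maximum of $Q_{K^\ell}$ on each cross-section is attained on the axis. For $\xi$ slightly below $\xi_*$ and $\ell$ large, the hyperplanes $\{x_1=\ell(t_i-s_*)\}$ thus separate $N$ components of $\{Q_{K^\ell}>\xi\}$.
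\end{proof}

\begin{rem}\label{dims}
If $n_1=1$, the slices are intervals by Proposition~\ref{sym}. If $n_2=1$, the field is convex, and so is its optimal zone~\cite{CS,Ke}. Together with item~\ref{i3}, and item~\ref{i2} for cubes, this shows that nonconvex slices occur exactly when $n_1\ge2$ and $n_2\ge2$.
\end{rem}

\begin{rem}
We do not know whether a slice can be disconnected when $n_1\in\{2,3\}$. Our construction stops at~\eqref{series}: for $m=2$, the sum over all positive even $l$ is less than $\sum 2/l^2=\pi^2/12<1$. The budgets in our examples are chosen with the field, and we make no claim for a prescribed ratio $L/|\Omega|$.
\end{rem}

\begin{rem}
The examples rest on strict inequalities for a continuous function. They persist for all slices with $y$ near $0$, and changing the zone on a null set does not remove them. The proofs also apply with $D=\infty$. So Theorem~\ref{main} holds for the superlevel sets of the torsion function of $K\times\omega$ as well.
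\end{rem}

\appendix
\section{Notions and results on exit times}\label{app}

We refer to~\cite{PSt} for the potential theory of Brownian motion. When it is finite, $v_U^D$ solves $-\Delta v+v/D=1$ in $U$. For bounded $U$ it is the solution in $H^1_0(U)$. It satisfies
\begin{equation}\label{scaling}
v^{\lambda^2D}_{\lambda U}(\lambda z)=\lambda^2v^D_U(z).
\end{equation}
It is nondecreasing in $U$ and in $D$. If $U_j\uparrow U$ and $D_j\uparrow D\le\infty$, then $v^{D_j}_{U_j}\uparrow v_U^D$.

Extended by $1$ for $t\le0$, the function $S_U$ is a bounded solution of the heat equation in $U\times\R$. Its derivatives are therefore bounded on compact subsets of $U$, uniformly in time. This justifies differentiating~\eqref{product} under the integral.

\begin{thm}\label{conc}
Let $K$ be a convex domain. Then $S_K(\cdot,t)$ is log-concave for every $t>0$ {\rm\cite{BL}}. If $K$ is planar, $\sqrt{v_K}$ is concave {\rm\cite{ML}}.
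\end{thm}

The function $z\mapsto\EE_ze^{-k^2\tau_U}$ is the bounded solution of $\Delta w=k^2w$ with boundary value $1$. In particular,
\begin{equation}\label{laplace}
\EE_0e^{-k^2\tau_U}=
\begin{cases}
e^{-kr}&\text{if }U=\{z_1>-r\},\\
1/\cosh(kr)&\text{if }U=\{|z_1|<r\},\\
1/\Phi(kr)&\text{if }U=\B_r .
\end{cases}
\end{equation}
Here $\Phi(r)$ is the mean of $e^{r\nu_1}$ over the unit sphere, so that $\log\Phi(r)\sim r$ as $r\to\infty$. If two open sets $U,U'$ containing $0$ coincide in $\B_r$, then either $\tau_U=\tau_{U'}$ or both times are at least $\tau_{\B_r}$. Hence
\begin{equation}\label{local}
\big|\EE_0e^{-k^2\tau_U}-\EE_0e^{-k^2\tau_{U'}}\big|\le1/\Phi(kr).
\end{equation}

Finally, let $\lambda_1$ be the first Dirichlet eigenvalue of $\B_1$. The eigenfunction expansion gives $a>0$ and $\gamma>1$, depending only on the dimension, such that
\begin{equation}\label{ballexp}
S_{\B_1}(0,t)=ae^{-\lambda_1t}+O\big(e^{-\gamma^2\lambda_1t}\big)\qquad\text{uniformly for }t>0 .
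\end{equation}

\end{document}
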